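# On the worst-case error of the basis pursuit in unions of mutually unbiased bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf D$ be a union of $J$ orthonormal bases of $\mathbb R^N$ with mutual incoherence $M$, and let a sparse combination of its columns be observed with a bounded error in each entry. Donoho and Elad bounded the $\ell^1$ error of the basis pursuit (BP) in this setting. They deduced that for $J\ge3$ the BP is stable with fewer than $(\frac12+\frac1{4J-6})/M$ atoms. Their analysis allows all the inner products between the bases to work against the algorithm at once. Mutually unbiased bases, for which $M$ takes its smallest value $1/\sqrt N$, are rigid objects, and one might expect them to escape this worst case.

We ask how large the error can really be for such bases, and we determine it, including the constant. We first prove a new bound for all unions of ortho-bases. For $k$ atoms it is smaller than the Donoho–Elad bound by a factor of order $\sqrt k$. We then show that real mutually unbiased bases attain the new bound asymptotically, for every $J$ and every rational distribution of the atoms among the bases. A constant offset serves as the noise. With no noise, the construction shows that the Gribonval–Nielsen recovery condition is tight along its entire boundary, and that the constant $\frac12+\frac1{4J-6}$ is optimal for every $J\ge3$.

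*Keywords:* Basis pursuit; Stability; Union of ortho-bases; Mutually unbiased bases; Nets; Hadamard matrices

## 1. Introduction

### 1.1. General – representations in several bases

A signal that mixes several kinds of structure is seldom sparse in any single basis. A common remedy is to represent it over a dictionary

$$\mathbf D=[\mathbf B_1,\dots,\mathbf B_J],\qquad \mathbf B_j\in\mathbb R^{N\times N},\quad \mathbf B_j^{\rm T}\mathbf B_j=\mathbf I,\quad J\ge2,$$

whose columns are called atoms. Suppose that we observe

$$\mathbf S=\mathbf D\alpha_0+\mathbf Z,\qquad |\mathbf Z|\le\varepsilon\mathbf 1,$$

where $\alpha_0$ is sparse and $\mathbf 1$ is a vector of ones. Absolute values and inequalities for vectors and matrices are meant entry-wise. The basis pursuit (BP) [1], in the form studied in [2], estimates $\alpha_0$ by a solution $\hat\alpha$ of

$$(P_1(\delta))\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad|\mathbf S-\mathbf D\alpha|\le\delta\mathbf 1.$$

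The usual guarantees depend on the *mutual incoherence* $M$, the largest absolute inner product between two distinct atoms. Always $M\ge1/\sqrt N$. Equality holds exactly when all inner products between different bases are $\pm1/\sqrt N$, and the bases are then called *mutually unbiased*.

### 1.2. Known results

Let $\mathcal S$ be the support of $\alpha_0$ and $\mathcal S_j$ its part in $\mathbf B_j$. We number the bases so that $|\mathcal S_1|\le\dots\le|\mathcal S_J|$, and put

$$\sigma_j=M|\mathcal S_j|,\qquad q_j=\frac{\sigma_j}{1+\sigma_j},\qquad q=\sum_{j=1}^Jq_j,\qquad \Delta=1+q_1-2q. \tag{1}$$

We call $(\sigma_1,\dots,\sigma_J)$ the *profile* of $\alpha_0$. Note that $\Delta>0$ implies $q<1$.

**Theorem 1** (see Elad and Bruckstein [4]; Gribonval and Nielsen [5]; Donoho and Elad [2]). *If $\varepsilon=0$ and $\Delta>0$, then $\alpha_0$ is the unique solution of $(P_1(0))$. For $J\ge3$ this applies whenever*

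$$\|\alpha_0\|_0<\Big(\frac12+\frac1{4J-6}\Big)\frac1M. \tag{2}$$

The noisy counterpart is Theorem 4 of [2], which takes the following form in the notation (1).

**Theorem 2** (see Donoho and Elad [2]). *If $\Delta>0$ and $\delta\ge\varepsilon$, then*

$$\|\hat\alpha-\alpha_0\|_1\le\frac{2\sqrt N(\varepsilon+\delta)}{\Delta}\cdot\frac qM. \tag{3}$$

### 1.3. Do the most incoherent bases do better?

Both theorems come from a relaxation that replaces each inner product between two bases by its least favorable value. It is not clear that any dictionary behaves so badly. The doubt is strongest for mutually unbiased bases, where the matrices $\sqrt N\,\mathbf B_i^{\rm T}\mathbf B_j$, $i\ne j$, must all be Hadamard matrices. We therefore ask:

> For a given profile, what is the largest error that the BP can make in a union of $J$ mutually unbiased bases?

For two bases, Dirac combs supply extremal examples in the noiseless problem [3,6]. For more bases, reaching (2) calls for a linear dependence with unequal parts: $\sqrt N$ atoms from one basis against $\sqrt N/(2J-3)$ atoms from each of the others.

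We show that such dependences exist. When $\Delta>0$, the largest error is, asymptotically along suitable dimensions,

$$2N^{3/4}(\varepsilon+\delta)\frac{\sqrt{q(1-q)}}{\Delta},$$

whereas (3) gives $2N(\varepsilon+\delta)q/\Delta$. When $\Delta\le0$, recovery can fail with no noise at all.

### 1.4. Structure of the paper

Section 2 proves the upper bound for any union of ortho-bases. Section 3 builds mutually unbiased bases that attain it, and then treats the total cardinality and the noiseless case. Section 4 compares these results with earlier work, and Section 5 concludes. The appendix gives an explicit example with three bases.

## 2. A sharp stability result

**Theorem 3.** *Let $\mathbf D$ be a union of $J$ ortho-bases with mutual incoherence $M$, and let $\mathbf S=\mathbf D\alpha_0+\mathbf Z$ with $|\mathbf Z|\le\varepsilon\mathbf 1$. If $\Delta>0$ and $\delta\ge\varepsilon$, then every solution of $(P_1(\delta))$ satisfies*

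$$\|\hat\alpha-\alpha_0\|_1\le T_*:=\frac{2\sqrt N(\varepsilon+\delta)}{\Delta}\sqrt{\frac{q(1-q)}{M}}. \tag{4}$$

Let us first compare this with Theorem 2, whose hypotheses are the same. Write $k=\|\alpha_0\|_0\ge1$. The ratio of (4) to (3) is $\sqrt{M(1-q)/q}$, which equals $1$ for $k=1$ and is smaller otherwise. Moreover, $\Delta>0$ forces $\sigma_j<1$ for all $j$. Hence $q\ge kM/2$, and the ratio is at most $\sqrt{2/k}$.

The worst configuration turns out to be one in which all inner products between atoms of different bases equal $-M$. We call such a family of atoms *obtuse*. Both the upper and the lower bound use the following facts about its Gram matrix.

**Lemma 4.** *Let $\mathcal A$ be a disjoint union of finite sets $\mathcal A_1,\dots,\mathcal A_J$. Let $\Gamma=\mathbf I-\mathbf W$, where $W_{ab}=M$ if $a,b\in\mathcal A$ lie in different parts and $W_{ab}=0$ otherwise. Put*

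$$p_j=\frac{M|\mathcal A_j|}{1+M|\mathcal A_j|},\qquad p=\sum_jp_j,$$

*and let $\mathbf h$ be the vector equal to $1-p_j$ on $\mathcal A_j$. Then*

$$\Gamma\mathbf h=(1-p)\mathbf 1,\qquad\|\mathbf h\|_1=p/M. \tag{5}$$

*If $p<1$, then $\Gamma$ is positive definite and $\Gamma^{-1}$ has non-negative entries.*

**Proof.** We have $M|\mathcal A_i|(1-p_i)=p_i$. Thus $\mathbf W\mathbf h$ equals $p-p_j$ on $\mathcal A_j$, and (5) follows. If $p<1$, then $\mathbf W\mathbf h<\mathbf h$ with $\mathbf h>0$, so the non-negative symmetric matrix $\mathbf W$ has spectral radius below $1$. Hence $\Gamma$ is positive definite and $\Gamma^{-1}=\sum_{r\ge0}\mathbf W^r\ge0$. □

**Proof of Theorem 3.** If $\alpha_0=0$ then $\hat\alpha=0$, so assume $\mathcal S\ne\emptyset$. Put $\mathbf X=\hat\alpha-\alpha_0$ and $\mathbf V=\mathbf D\mathbf X$. Since $\alpha_0$ is feasible, $\|\hat\alpha\|_1\le\|\alpha_0\|_1$. Also $|\mathbf V|\le(\varepsilon+\delta)\mathbf 1$. As in [2,3], these facts give

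$$\|\mathbf X_{\mathcal S^c}\|_1\le\tfrac12\|\mathbf X\|_1\le\|\mathbf X_{\mathcal S}\|_1,\qquad\|\mathbf V\|_2\le\sqrt N(\varepsilon+\delta). \tag{6}$$

After changing the signs of some atoms we may assume $\mathbf X\ge0$.

Let $\mathbf x=\mathbf X_{\mathcal S}$ and $\mathbf G=\mathbf D_{\mathcal S}^{\rm T}\mathbf D_{\mathcal S}$. Let $t_i$ be the sum of the entries of $\mathbf X$ on the atoms of $\mathbf B_i$ outside $\mathcal S_i$, and let $\mathbf b\in\mathbb R^{\mathcal S}$ equal $M\sum_{i\ne j}t_i$ on $\mathcal S_j$. Then

$$\mathbf D_{\mathcal S}^{\rm T}\mathbf V\ge\mathbf G\mathbf x-\mathbf b.$$

Let $\Gamma$ be the matrix of Lemma 4 for the parts $\mathcal S_j$. It is positive definite because $q<1$, and $\mathbf G\ge\Gamma$ entry-wise. Define

$$\Phi(\mathbf m)=2\mathbf m^{\rm T}(\Gamma\mathbf x-\mathbf b)-\mathbf m^{\rm T}\Gamma\mathbf m.$$

For $0\le\mathbf m\le\mathbf x$, expanding $\|\mathbf V-\mathbf D_{\mathcal S}\mathbf m\|_2^2\ge0$ gives

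$$\begin{aligned}\|\mathbf V\|_2^2&\ge2\mathbf m^{\rm T}(\mathbf G\mathbf x-\mathbf b)-\mathbf m^{\rm T}\mathbf G\mathbf m\\&=\Phi(\mathbf m)+\mathbf m^{\rm T}(\mathbf G-\Gamma)(2\mathbf x-\mathbf m)\ \ge\ \Phi(\mathbf m).\end{aligned} \tag{7}$$

We next remove the restriction $\mathbf m\le\mathbf x$. Given $\mathbf m\ge0$, split $\mathbf u=\mathbf x-\mathbf m$ into its positive and negative parts, $\mathbf u=\mathbf u_+-\mathbf u_-$. Their supports are disjoint and the off-diagonal entries of $\Gamma$ are non-positive, so

$$\mathbf u^{\rm T}\Gamma\mathbf u=\mathbf u_+^{\rm T}\Gamma\mathbf u_+-2\mathbf u_+^{\rm T}\Gamma\mathbf u_-+\mathbf u_-^{\rm T}\Gamma\mathbf u_-\ge\mathbf u_+^{\rm T}\Gamma\mathbf u_+.$$

Now $\Phi(\mathbf m)=\mathbf x^{\rm T}\Gamma\mathbf x-\mathbf u^{\rm T}\Gamma\mathbf u-2\mathbf b^{\rm T}\mathbf m$, and $\mathbf b\ge0$. Replacing $\mathbf m$ by $\min(\mathbf m,\mathbf x)=\mathbf x-\mathbf u_+$ therefore does not decrease $\Phi$. By (7), $\|\mathbf V\|_2^2\ge\Phi(\mathbf m)$ for every $\mathbf m\ge0$.

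Finally, let $\mathbf w$ equal $1-q_j$ on $\mathcal S_j$. By Lemma 4,

$$\Gamma\mathbf w=(1-q)\mathbf 1,\qquad\|\mathbf w\|_1=q/M,\qquad\mathbf w^{\rm T}\Gamma\mathbf w=q(1-q)/M. \tag{8}$$

In addition, $\mathbf w^{\rm T}\mathbf b=\sum_i(q-q_i)t_i\le(q-q_1)\|\mathbf X_{\mathcal S^c}\|_1$. Together with (6), this yields

$$\mathbf w^{\rm T}(\Gamma\mathbf x-\mathbf b)\ge\tfrac12\big[(1-q)-(q-q_1)\big]\|\mathbf X\|_1=\tfrac12\Delta\|\mathbf X\|_1.$$

Taking $\mathbf m=\lambda\mathbf w$ and maximizing over $\lambda\ge0$, we obtain

$$\|\mathbf V\|_2^2\ge\frac{M\Delta^2}{4q(1-q)}\|\mathbf X\|_1^2,$$

and (4) follows from (6). □

## 3. The case of mutually unbiased bases

Throughout our constructions $N=n^2$ and $M=1/n$.

### 3.1. Tightness result

**Theorem 5.** *Let $J\ge2$, and let $0\le\sigma_1\le\dots\le\sigma_J$ be rational numbers, not all zero, with $\Delta>0$. Let $0\le\varepsilon\le\delta$ with $\delta>0$, and let $\rho<1$. For infinitely many $N$ there are a union $\mathbf D$ of $J$ mutually unbiased bases of $\mathbb R^N$ and a vector $\alpha_0$ with profile $(\sigma_j)$ such that, for*

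$$\mathbf S=\mathbf D\alpha_0-\varepsilon\mathbf 1,$$

*the problem $(P_1(\delta))$ has a unique solution $\hat\alpha$, and $\|\hat\alpha-\alpha_0\|_1\ge\rho\,T_*$.*

Thus the factor $2\sqrt{q(1-q)}/\Delta$ in (4) cannot be lowered at any rational profile, even under the strongest incoherence assumption. The statement concerns the actual output of the BP. A vector that is extremal for the relaxed constraints (6) would not be enough, since we must also control all the atoms that it does not use.

### 3.2. Building the bases

A Gram matrix is positive semi-definite, so by (5) every obtuse family has $p\le1$. The next theorem says that, for fixed rational proportions, mutual unbiasedness imposes no further restriction.

**Theorem 6.** *Let $\nu_1,\dots,\nu_J\ge0$ be rational, with*

$$\sum_{j=1}^J\frac{\nu_j}{1+\nu_j}\le1. \tag{9}$$

*There is a positive integer $n_0$, which may be taken divisible by any prescribed positive integer, such that the following hold for $n=2^tn_0$.*

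*(a) For all large $t$ there are $J$ mutually unbiased bases of $\mathbb R^{n^2}$ containing an obtuse family $\mathcal A=\bigcup_j\mathcal A_j$, where $\mathcal A_j$ consists of $\nu_jn$ atoms of $\mathbf B_j$.*

*(b) Fix $C>0$. For all large $t$ and any prescribed $\mathbf z\in\mathbb R^{\mathcal A}$ with $|\mathbf z|\le C\mathbf 1$, the bases in (a) can be chosen so that $|\mathbf d^{\rm T}\mathbf D_{\mathcal A}\mathbf z|<1$ for every atom $\mathbf d$ outside $\mathcal A$.*

We use the construction of Wocjan and Beth [8], which places a Hadamard matrix on each line of a net. Shen, Yu, Shen and Li [7] found linear dependences in such bases by taking one atom from each of several lines, no three of which are concurrent. Their dependences have equal parts. To obtain unequal parts, we take $g_j$ atoms from each selected line of the $j$th basis, with $g_j$ proportional to $1+\nu_j$. These atoms can agree on a fraction $1/g_j$ of their line, and (9) is exactly the condition for all the crossings to fit there.

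**Proof.** We rely on Seberry's theorem [9]: for every positive integer $m$, a Hadamard matrix of order $2^tm$ exists for all large $t$.

*The parameters.* Put $p_j=\nu_j/(1+\nu_j)$, and fix a finite field $F$ of characteristic $2$ with $|F|\ge J$. Let $\gamma$ be a common denominator of the $\nu_j$, multiplied by a large power of $2$. Then $\gamma\ge|F|$, and each

$$g_j=\gamma(1+\nu_j)$$

is the order of a Hadamard matrix.

Choose a positive multiple $m_0$ of the prescribed integer for which all $m_0/g_j$ and $m_0\nu_j/g_j$ are integers, and put $n_0=m_0^J$. For large $t$, each $f_j=n/g_j$ is the order of a Hadamard matrix, and $n/|F|$ is a product of prime powers that are all at least $J$. Hence there is a ring $R$ with $n$ elements which is a product of $F$ and further fields, each of size at least $J$. Write $\bar u$ for the $F$-component of $u\in R$. Choose $\theta_1,\dots,\theta_J\in R$ that are distinct in every component, so that their differences are invertible.

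*The lines.* Index the coordinates of $\mathbb R^{n^2}$ by $R^2$. The lines of class $j$ are the sets

$$\{(x,y):y=\theta_jx+u\},\qquad u\in R.$$

Each class partitions $R^2$ into $n$ lines of $n$ points, and two lines of different classes meet exactly once.

Call a line of class $j$ *eligible* if $\bar u=\bar\theta_j^{\,2}$. There are $n/|F|$ eligible lines in each class. No point $(x,y)$ lies on three eligible lines, because $\theta^2+\bar x\theta-\bar y$ has at most two roots in $F$.

Select $\nu_jn/g_j=p_jn/\gamma\le n/|F|$ eligible lines of class $j$. A *crossing* is a point on two selected lines. By (9), the number of crossings on a selected line of class $j$ is

$$\frac n\gamma\sum_{i\ne j}p_i\le\frac n\gamma(1-p_j)=f_j. \tag{10}$$

*The atoms.* On each line we place a Hadamard matrix of order $n$, with rows indexed by the points of the line. Its columns, divided by $\sqrt n$ and extended by zero, are atoms. The lines of class $j$ then yield an orthonormal basis $\mathbf B_j$. Atoms of different classes have exactly one common point in their supports, so their inner product is $\pm1/n$. The bases are therefore mutually unbiased, whichever matrices we use.

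Let $\mathbf H_j$ be a Hadamard matrix of order $g_j$ whose first row consists of ones. Let $\mathbf K_j$ be one of order $f_j$ whose first column consists of ones. Label the points of each line $\ell$ of class $j$ by pairs $(r,s)$, with $1\le r\le g_j$ and $1\le s\le f_j$. Its atoms are

$$\mathbf d^{\,\ell}_{a,b}(r,s)=\frac1{\sqrt n}\,\xi_\ell(r,s)\,H_j(r,a)\,K_j(\pi_\ell(s),b),\qquad 1\le a\le g_j,\quad1\le b\le f_j, \tag{11}$$

where $\xi_\ell$ takes values $\pm1$ and $\pi_\ell$ is a permutation.

On a selected line, (10) allows us to choose the labels so that every crossing has $r=1$. On such a line of class $j$, set $\xi_\ell=-1$ at the crossings with classes $i<j$, and $\xi_\ell=1$ elsewhere.

Let $\mathcal A_j$ consist of the atoms with $b=1$ on the selected lines of class $j$. There are $\nu_jn$ of them. Each takes the value $\xi_\ell/\sqrt n$ at a crossing on its line, and the two selected lines through a crossing carry opposite signs there. Hence $\mathcal A$ is obtuse, which proves (a).

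*The remaining atoms.* The atoms of $\mathcal A$ depend neither on the permutations $\pi_\ell$ nor on the signs of the unselected lines. Choose the permutations of the selected lines and the signs of the unselected lines uniformly and independently, and fix the other permutations arbitrarily. The vector $\mathbf y=\mathbf D_{\mathcal A}\mathbf z$ is not random. With $g=\max_jg_j$, its entries are at most $2gC/\sqrt n$ in magnitude.

For an atom $\mathbf d$ on an unselected line, $\mathbf d^{\rm T}\mathbf y$ is a sum of $n$ independent symmetric terms, each bounded by $2gC/n$.

For an atom with $b\ne1$ on a selected line of class $j$,

$$\mathbf d^{\rm T}\mathbf y=\sum_sK_j(\pi_\ell(s),b)\,\varphi_s,$$

where the $\varphi_s$ are fixed and $|\varphi_s|\le2g^2C/n$. Column $b$ of $\mathbf K_j$ has equally many entries of each sign. Hence this sum is twice the deviation from its mean of $\sum_{s\in I}\varphi_s$, where $I$ is a uniformly random set of $f_j/2$ indices.

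Hoeffding's inequality [10] bounds the probability that a sum of $m$ terms in $[-c,c]$ deviates from its mean by at least $v$ by $2\exp(-v^2/(2mc^2))$. It holds both for independent terms and for sampling without replacement. In either of our two cases it gives

$$\Pr\{|\mathbf d^{\rm T}\mathbf y|\ge1\}\le2\exp\Big(-\frac n{16g^4C^2}\Big).$$

There are $Jn^2$ atoms and $g$ does not depend on $n$, so a union bound proves (b). □

### 3.3. Attaining the bound

We take an obtuse family that is nearly dependent, and arrange for the BP to err along a nearly null direction.

**Proof of Theorem 5.** Fix a rational $\eta$ with $0<\eta<1-q$, and set

$$p_1=q_1+1-q-\eta,\qquad p_j=q_j\ \ (j\ge2),\qquad\nu_j=\frac{p_j}{1-p_j}. \tag{12}$$

Since $q>q_1$, we have $q_1<p_1<1$. Also $\sum_jp_j=1-\eta$. We use Theorem 6 with these $\nu_j$, and with $n$ such that $\sigma_1n$ is an integer. Put $\mathcal S_j=\mathcal A_j$ for $j\ge2$. Choose $\mathcal S_1\subset\mathcal A_1$ of size $\sigma_1n$, and let $\mathcal U=\mathcal A_1\setminus\mathcal S_1$.

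Let $\Gamma$ and $\mathbf h$ be as in Lemma 4 for $\mathcal A$. Then $\Gamma=\mathbf D_{\mathcal A}^{\rm T}\mathbf D_{\mathcal A}$ is positive definite, and

$$\Gamma\mathbf h=\eta\mathbf 1,\qquad\|\mathbf h\|_1=n(1-\eta),\qquad\|\mathbf h_{\mathcal S}\|_1=n\big[q-q_1+\sigma_1(1-p_1)\big].$$

Using $1+\sigma_1=1/(1-q_1)$, we get

$$\|\mathbf h_{\mathcal S}\|_1-\|\mathbf h_{\mathcal U}\|_1=n\Big[(1+2\sigma_1)\eta-\frac\Delta{1-q_1}\Big]. \tag{13}$$

*The error direction.* Let $\mathbf w$ equal $1-q_j$ on $\mathcal S_j$ and zero on $\mathcal U$. Define

$$\tau=\frac\Delta{(1-q_1)q},\qquad\mathbf X=\mathbf h+\tau\mathbf w>0,\qquad\mathbf V=\mathbf D_{\mathcal A}\mathbf X.$$

From (8) and (13),

$$\begin{aligned}\|\mathbf X_{\mathcal S}\|_1-\|\mathbf X_{\mathcal U}\|_1&=n(1+2\sigma_1)\eta,\\ \|\mathbf X\|_1&=n(1-\eta+\tau q),\\ \|\mathbf V\|_2^2&=n\big[\eta(1-\eta)+2\tau\eta q+\tau^2q(1-q)\big].\end{aligned} \tag{14}$$

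The ratio $\|\mathbf X\|_1/(\sqrt n\,\|\mathbf V\|_2)$ does not depend on $n$. Since $1+\tau q=2(1-q)/(1-q_1)$, it tends to $2\sqrt{q(1-q)}/\Delta$ as $\eta\to0$. We now fix $\eta$ so small that

$$\frac{\|\mathbf X\|_1}{\|\mathbf V\|_2}\ge\rho\,\frac{2\sqrt{nq(1-q)}}\Delta. \tag{15}$$

*A dual vector.* Let $\mathbf s$ equal $-1$ on $\mathcal S$ and $+1$ on $\mathcal U$, and put $\mathbf z=\Gamma^{-1}\mathbf s$. As $\Gamma^{-1}\ge0$,

$$|\mathbf z|\le\Gamma^{-1}\mathbf 1=\mathbf h/\eta\le\mathbf 1/\eta.$$

By Theorem 6(b), for large $n$ we can choose the bases so that $\mathbf y=\mathbf D_{\mathcal A}\mathbf z$ satisfies

$$\mathbf D_{\mathcal A}^{\rm T}\mathbf y=\mathbf s,\qquad|\mathbf d^{\rm T}\mathbf y|<1\quad\text{for every atom }\mathbf d\text{ outside }\mathcal A. \tag{16}$$

*The coordinates.* We have $\|\mathbf y\|_2^2=\mathbf s^{\rm T}\mathbf z\le n/\eta$. By (14), $-\mathbf y^{\rm T}\mathbf V=-\mathbf s^{\rm T}\mathbf X\ge n\eta$ and $\|\mathbf V\|_2^2=O(n)$. The cosine of the angle between $\mathbf y$ and $-\mathbf V$ is thus bounded below by a positive constant independent of $n$. For large $n$ it exceeds $1/\sqrt N$.

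As $c$ ranges over $(0,1]$, the cosine of the angle between $(1,c,\dots,c)$ and $\mathbf 1$ takes every value in $(1/\sqrt N,1]$. Some orthogonal matrix therefore maps $-\mathbf V$ to a positive multiple of $\mathbf 1$, and $\mathbf y$ to a strictly positive vector. Apply it to all the atoms. Inner products are unchanged, and now

$$\mathbf V=-\frac{\|\mathbf V\|_2}{\sqrt N}\,\mathbf 1,\qquad\mathbf y>0.$$

*The signal.* Extending vectors by zero, put

$$\lambda=\frac{\sqrt N(\varepsilon+\delta)}{\|\mathbf V\|_2},\qquad\alpha_0=-2\lambda\mathbf X_{\mathcal S},\qquad\hat\alpha=\alpha_0+\lambda\mathbf X.$$

Then $\alpha_0$ has the required profile, while $\hat\alpha$ has support $\mathcal A$ and signs $\mathbf s$. For $\mathbf S=\mathbf D\alpha_0-\varepsilon\mathbf 1$ we get $\mathbf D\hat\alpha=\mathbf S-\delta\mathbf 1$. So $\hat\alpha$ is feasible, and every feasible $\alpha$ has $\mathbf D\alpha\ge\mathbf D\hat\alpha$. Consequently,

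$$\|\alpha\|_1\ge\mathbf y^{\rm T}\mathbf D\alpha\ge\mathbf y^{\rm T}\mathbf D\hat\alpha=\|\hat\alpha\|_1.$$

By (16), equality in the first step forces $\alpha$ to be supported in $\mathcal A$. Since $\mathbf y>0$, equality in the second forces $\mathbf D\alpha=\mathbf D\hat\alpha$. The atoms of $\mathcal A$ are linearly independent, so $\hat\alpha$ is the unique solution. Its error is $\lambda\|\mathbf X\|_1$, which is at least $\rho T_*$ by (15). □

### 3.4. Total cardinality – a simplified bound

Often only the total number of atoms is known. For $J\ge3$, the worst case leaves one basis unused and divides the atoms equally among the rest.

**Theorem 7.** *Let $\mathbf D$ be any union of $J\ge3$ ortho-bases with mutual incoherence $M$. Suppose that $k=\|\alpha_0\|_0$ satisfies (2), that $|\mathbf Z|\le\varepsilon\mathbf 1$, and that $\delta\ge\varepsilon$. Then*

$$\|\hat\alpha-\alpha_0\|_1\le2\sqrt{kN}\,(\varepsilon+\delta)\,\frac{\sqrt{1-\frac{J-2}{J-1}kM}}{1-\frac{2J-3}{J-1}kM}. \tag{17}$$

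*For each positive rational value of $kM$ allowed by (2), mutually unbiased bases attain this bound in the sense of Theorem 5.*

**Proof.** Let $\mathbf X=\hat\alpha-\alpha_0\ne0$ and $\mathbf V=\mathbf D\mathbf X$. By (6) it suffices to bound $\|\mathbf X\|_1/\|\mathbf V\|_2$, so we normalize $\|\mathbf X_{\mathcal S}\|_1=1$. Put

$$r_j=\|\mathbf X_{\mathcal S_j}\|_1,\qquad r=\min_jr_j,\qquad\mathbf u=\mathbf D_{\mathcal S}\mathbf X_{\mathcal S},\qquad A=\frac1k-\frac{J-2}{J-1}M.$$

Condition (2) says that $A>M$. Since $J\ge3$,

$$\sum_jr_j^2\ge\frac{(1-r)^2}{J-1}\ge\frac1{J-1}-r.$$

Hence

$$\|\mathbf u\|_2^2\ge\frac1k-M\Big(1-\sum_jr_j^2\Big)\ge A-Mr>0.$$

Every atom outside $\mathcal S$ has inner product at most $M(1-r)$ in magnitude with $\mathbf u$, and $\|\mathbf X_{\mathcal S^c}\|_1\le1$. Therefore

$$\|\mathbf V\|_2\ge\frac{\mathbf u^{\rm T}\mathbf V}{\|\mathbf u\|_2}\ge\|\mathbf u\|_2-\frac{M(1-r)}{\|\mathbf u\|_2}\ge\frac{A-M}{\sqrt{A-Mr}}\ge\frac{A-M}{\sqrt A}.$$

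As $\|\mathbf X\|_1\le2$, this proves (17). For the profile $\sigma_1=0$, $\sigma_2=\dots=\sigma_J=kM/(J-1)$, the right side of (17) equals $T_*$, and Theorem 5 applies. □

### 3.5. The noiseless case – the exact threshold

**Theorem 8.** *Let $J\ge2$, and let $0\le\sigma_1\le\dots\le\sigma_J$ be rational with $\Delta\le0$. For infinitely many $N$ there are $J$ mutually unbiased bases of $\mathbb R^N$ and a vector $\alpha_0$ with this profile which is not the unique solution of $(P_1(0))$ for $\mathbf S=\mathbf D\alpha_0$. If $\Delta<0$, it is not a solution at all.*

Together with Theorem 1, this shows that $\Delta>0$ is necessary and sufficient for a rational profile to guarantee recovery in every union of mutually unbiased bases.

**Proof.** Suppose first that $q\le1$. Use (12) with $\eta=0$, apply Theorem 6(a), and define $\mathcal S$ and $\mathcal U$ as before. Now $\Gamma\mathbf h=0$, so $\alpha_0=\mathbf h_{\mathcal S}$ and $-\mathbf h_{\mathcal U}$ represent the same signal. By (13), the $\ell^1$ norm of the first exceeds that of the second by $-n\Delta/(1-q_1)$.

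If $q>1$, apply Theorem 6(a) with $p_j=q_j/q$ and $\nu_j=p_j/(1-p_j)\le\sigma_j$, taking $n$ large and all $\sigma_jn$ integral. Enlarge each $\mathcal A_j$ to a set $\mathcal S_j$ of $\sigma_jn$ atoms of $\mathbf B_j$. Let $\alpha_0$ equal $\mathbf h$ on $\mathcal A$ and $1$ on $\mathcal S\setminus\mathcal A$. Then $\alpha_0-\mathbf h$ represents the same signal and has a smaller norm. □

In particular, for $J\ge3$ the profile $\sigma_1=0$, $\sigma_2=\dots=\sigma_J=1/(2J-3)$ has $\Delta=0$. Recovery thus fails with exactly

$$\Big(\frac12+\frac1{4J-6}\Big)\sqrt N$$

atoms, and even the strict inequality in (2) cannot be relaxed.

This profile also explains an effect noted in [2]. For $M=0.01$ and $J$ beyond about $50$, the bound (2) drops below the bound $\frac12(1+1/M)$ for general dictionaries. It was suggested there that the cause is a constraint on $M$ as $J$ grows. In fact the drop occurs exactly when $(2J-3)M>1$, that is, when the extremal profile asks for less than one atom per basis. With integer cardinalities we have $q\le kM/(1+M)$, so $k<\frac12(1+1/M)$ always gives $\Delta>0$.

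## 4. Relation to earlier work

The setting, the inequalities (6) and the constant in (2) are taken from Donoho and Elad [2]. Up to scaling, the weights $\mathbf w$ are their dual linear programming solution, which goes back to [4,5]. Certifying a minimizer by a vector such as (16) is standard; see Fuchs [11]. Tightness questions for three or more bases were raised by Gribonval and Nielsen [5]. Our results go beyond the closest ones known to us in three ways.

1. **The error.** Bounds in $\ell^2$ for general dictionaries were given by Donoho, Elad and Temlyakov [12]. Cai, Wang and Xu [13] extended them to the sharp range $k<\frac12(1+1/M)$. Within that range they imply an $\ell^1$ error of order $\sqrt{kN}(\varepsilon+\delta)$ for fixed $kM<\frac12$. For two ortho-bases, Studer and Baraniuk [14] reach $k<2/(3M)$. Theorem 3 covers the whole region $\Delta>0$ for every $J$, with a constant that Theorem 5 shows to be optimal.

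2. **The threshold.** Feuer and Nemirovski [6] proved that the constant $\sqrt2-\frac12$ for two bases is tight. For $J=2^m+1$, Shen, Yu, Shen and Li [7] constructed mutually unbiased bases with a dependence among $\frac J{J-1}\sqrt N$ atoms, the least number allowed by [5]. Halving such a dependence defeats the BP at $(\frac12+\frac1{2J-2})\sqrt N$ atoms. For three bases this leaves the constant between $2/3$ and $3/4$. Theorem 8 closes the gap for every $J$, and does so for each profile.

3. **The construction.** Bases from nets are due to Wocjan and Beth [8], and lines whose intercept is the square of their slope appear in [7]. The new ingredient is the use of several atoms per line through the factorization (11), with a factor $g_j$ that depends on the basis. This produces every obtuse family with rational proportions that positive semi-definiteness permits. The random completion then turns such families into actual errors of the BP.

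## 5. Conclusions

We have determined the worst-case $\ell^1$ error of the BP under entry-wise noise in unions of ortho-bases. Once cardinalities are measured in units of $1/M$, mutual unbiasedness improves neither the worst-case error constant nor the recovery threshold.

The lower bounds hold for fixed $J$ and a fixed profile, along a sequence of dimensions. They concern the worst mutually unbiased bases and, in the noisy case, the worst coordinates. Particular families, such as the Kerdock bases, may behave better, and we have not determined their constants.

## Appendix A. An explicit example with three bases

Take $n=96$, and use the lines $x=\text{const}$, $y=\text{const}$ and $x+y=\text{const}$ in $\mathbb Z_{96}^2$. Select those with

$$x\in\{0,\dots,7\},\qquad y\in\{0,\dots,3\},\qquad x+y\in\{11,\dots,14\}.$$

No three selected lines are concurrent, and they carry $8$, $12$ and $12$ crossings, according to class. Apply (11) with $(g_1,g_2,g_3)=(12,8,8)$ and $(f_1,f_2,f_3)=(8,12,12)$. Only Hadamard matrices of orders $8$ and $12$ are needed.

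The result is three mutually unbiased bases of $\mathbb R^{9216}$ containing an obtuse family with parts of sizes $96$, $32$ and $32$. By (5),

$$2\sum_{\mathbf d\in\mathcal A_1}\mathbf d+3\sum_{\mathbf d\in\mathcal A_2\cup\mathcal A_3}\mathbf d=0.$$

Keep $\mathcal A_2\cup\mathcal A_3$ and one atom of $\mathcal A_1$ on the left, and move the other atoms to the right. This gives a signal with a $65$-term representation of $\ell^1$ norm $194$, and a $95$-term representation of norm $190$. Every dependence involves at least $144$ atoms [5], so the first representation is the unique sparsest one. The BP does not return it.
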